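\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\F}{\mathcal{F}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\begin{document}
\title{A sharp comparison with affine functions for one-sided deviations of monotone directionally convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $f$ be a nondecreasing function whose second partial derivatives are all nonnegative, and let $\mu$ be any product measure under which $f$ and the coordinates are square integrable. We give an explicit affine function $\ell_f$, with the mean and the variance of $f$, such that $\E_\mu[\phi(f)]\geq\E_\mu[\phi(\ell_f)]$ whenever $\phi'$ is convex. This extends a one-dimensional theorem of van Zwet and Oja to every dimension, and it characterizes these functions among continuous nondecreasing ones. As a consequence, the sub-Gaussian lower tail inequality at the scale of the variance tensorizes on this class with no loss in the constant. For log-concave marginals, $\mu(f\leq t)\leq\frac{e^2}{2}\mu(\ell_f\leq t)$ for every $t$. The proof combines Harris's inequality with interpolation along a nonlinear semigroup.
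\end{abstract}

\section{Introduction}

We begin with some known facts on lower deviations at the scale of the variance (cf. \cite{BLM} for background on concentration).

Under the standard Gaussian measure $\gamma_n$, a Lipschitz function has sub-Gaussian tails at the scale of its Lipschitz constant. Its standard deviation may be much smaller. Paouris and Valettas \cite{PV} showed that, for a convex function $f\in L^2(\gamma_n)$, the smaller scale governs the lower tail:
\begin{equation}\label{eq.pv}
\gamma_n\Big(f-\E_{\gamma_n}[f]\leq-t\sqrt{\Var_{\gamma_n}(f)}\Big)\leq e^{-ct^2},\quad t>1,
\end{equation}
with $f$ nonconstant and $c>0$ universal. The reason is Ehrhard's inequality, by which $f$ has the law of a nondecreasing convex function of a single Gaussian variable. Affine functions are then the worst case, a fact used by Valettas \cite{Val} to obtain optimal constants.

Tanguy \cite{Tan} considered, in place of convex functions, the class $\F_+$ of monotone functions with $\partial^2_{ij}f\geq0$ for all $i,j$. This sign condition is also known as directional convexity. Changing $x$ into $-x$ if necessary, we always take such functions to be nondecreasing.

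\begin{thm}[Tanguy]\label{thm.tanguy}
Let $\mu$ be a product of probability measures $e^{-V_i}dx$ on $\R$, with $V_i''\geq-\kappa$, which satisfy a logarithmic Sobolev inequality with constant $\rho$. Then, for smooth $f\in\F_+$,
\[
\mu\big(f-\E_\mu[f]\leq-t\big)\leq\exp\Big(-\frac{c_{\rho,\kappa}\,t^2}{\sum_{i}\|\partial_if\|_\Psi^2}\Big),\quad t\geq0,
\]
where $\|\cdot\|_\Psi$ is the Orlicz norm of a Young function equal to $x^2/\log(e+x)$ for $x\geq1$.
\end{thm}

\begin{rem}
For $\mu=\gamma_n$ the denominator may be replaced by the variance (cf. \cite{Dung,Tan}). The proofs rely on the exact commutation of the gradient with the Ornstein--Uhlenbeck semigroup. The variance is singled out in \cite{Tan} as the quantity one would like to have for other measures.
\end{rem}

The likeness between $\F_+$ and convex functions suggests a more basic question, which does not seem to have been raised. \emph{Are affine functions the worst case in $\F_+$ too, and for which product measures?} Ehrhard's argument is not available: we will see that it breaks down on $\F_+$ already for $\gamma_2$. The aim of this note is to show that the answer is nevertheless positive, in the sense of an exact stochastic order, for every product measure with finite second moments.\\

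Our setting is as follows. Let $\Omega=\Omega_1\times\dots\times\Omega_n$ be a product of closed subsets of $\R$. We write $f\in\F_+$ if $f:\Omega\to\R$ is continuous and if, for every $i$, the slope in the $i$-th variable
\begin{equation}\label{eq.slope}
\frac{f(x_1,\dots,v,\dots,x_n)-f(x_1,\dots,u,\dots,x_n)}{v-u},\quad u<v\ \text{in}\ \Omega_i,
\end{equation}
is nonnegative, and nondecreasing in $u$, in $v$ and in each $x_k$, $k\neq i$. For $C^2$ functions on $\R^n$ this means $\partial_if\geq0$ and $\partial^2_{ij}f\geq0$. On $\{0,1\}^n$ it means that $f$ is nondecreasing and supermodular. Examples are the polynomials with nonnegative coefficients on $\R_+^n$, and the sums $\sum_kg_k(b_k\cdot x)$ with $g_k$ convex nondecreasing and $b_k\in\R^n_+$.

Let $X=(X_1,\dots,X_n)$ have law $\mu=\mu_1\otimes\dots\otimes\mu_n$ on $\Omega$, with $\E[X_i^2]<\infty$. For $f\in L^2(\mu)$, set $f_i=\E[f(X)\,|\,X_1,\dots,X_i]$ and
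\begin{equation}\label{eq.ell}
\ell_f(x)=\E_\mu[f]+\sum_{i=1}^na_i\big(x_i-\E[X_i]\big),\qquad a_i=\frac{\|f_i-f_{i-1}\|_2}{\sqrt{\Var(X_i)}},
\end{equation}
with $a_i=0$ if $X_i$ is constant. Since martingale differences are orthogonal, $\ell_f$ has the same mean and the same variance as $f$. Finally, a function $\phi\in C^1(\R)$ is called \emph{$3$-convex} if $\phi'$ is convex. We can now state the main result.

\begin{thm}\label{thm.main}
Let $\mu$ be a product measure with finite second moments and let $f\in\F_+\cap L^2(\mu)$. Then
\begin{equation}\label{eq.main1}
\E_\mu\big[(c-f)_+^2\big]\leq\E_\mu\big[(c-\ell_f)_+^2\big]\quad\text{for every } c\in\R.
\end{equation}
More generally,
\begin{equation}\label{eq.main2}
\E_\mu[\phi(f)]\geq\E_\mu[\phi(\ell_f)]
\end{equation}
for every $3$-convex $\phi$ such that both sides are defined in $[-\infty,+\infty]$.
\end{thm}

Thus any lower tail estimate for sums of independent variables which is obtained from the Laplace transform, or from truncated moments of order at least two, passes to $\F_+$ with the same constants. Here are three instances.

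\begin{cor}\label{cor.lower}
Let $\mu$ and $f$ be as in Theorem \ref{thm.main}, with $\Var_\mu(f)>0$.
\begin{enumerate}[(i)]
\item If $\E[e^{-\theta(X_i-\E X_i)}]\leq e^{K\theta^2\Var(X_i)/2}$ for all $i$ and all $\theta\geq0$, then, for $\theta,t\geq0$,
\begin{equation}\label{eq.variance}
\E_\mu\big[e^{-\theta(f-\E_\mu f)}\big]\leq e^{K\theta^2\Var_\mu(f)/2},\qquad\mu\big(f-\E_\mu[f]\leq-t\big)\leq e^{-\frac{t^2}{2K\Var_\mu(f)}}.
\end{equation}
\item If $p\geq2$, $B\geq1$ and $\|(X_i-\E X_i)_-\|_p\leq B\sqrt{\Var(X_i)}$ for all $i$, then
\[
\big\|(f-\E_\mu f)_-\big\|_p\leq\big\|(\ell_f-\E_\mu f)_-\big\|_p\leq C_pB\sqrt{\Var_\mu(f)},
\]
where $C_p$ depends only on $p$.
\item If every $\mu_i$ has a log-concave density, then
\begin{equation}\label{eq.tail}
\mu(f\leq t)\leq\frac{e^2}{2}\,\mu(\ell_f\leq t)\quad\text{for every } t\in\R.
\end{equation}
The constant $e^2/2\approx3.69$ cannot be replaced by a number smaller than $e$.
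\end{enumerate}
\end{cor}

\begin{rem}
\begin{enumerate}
\item The hypothesis of (i) is the case $f(x)=x_i$ of the first inequality in \eqref{eq.variance}. It is therefore necessary for that inequality, and no constant is lost. In the setting of Theorem \ref{thm.tanguy}, Herbst's argument gives $K=1/(\rho\min_i\Var(X_i))$, so that we obtain the variance bound wished for in \cite{Tan}. Neither the curvature bound nor hypercontractivity is needed for it.
\item Inequality \eqref{eq.tail} compares every sublevel set of $f$ with a half-space. For $\gamma_n$, it bounds the left-hand side of \eqref{eq.pv} by $\frac{e^2}{2}\Phi(-t)$, with $\Phi$ the normal distribution function. This gains a factor of order $1/t$ over \cite{Dung,Tan} for large $t$.
\end{enumerate}
\end{rem}

The class $\F_+$ appears in \cite{Tan} as a condition under which Harris's inequality can be applied. Our second result shows that it is exactly the class for which such a comparison can hold.

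\begin{thm}\label{thm.converse}
For a continuous nondecreasing $f:\R^n\to\R$, the following are equivalent.
\begin{enumerate}[(a)]
\item $f\in\F_+$.
\item For every finitely supported product measure $\mu$, there is an affine function $\ell$ such that $\E_\mu[\phi(f)]\geq\E_\mu[\phi(\ell)]$ for all $3$-convex $\phi$.
\item $\E_\mu[(f-\E_\mu f)^3]\geq0$ for every finitely supported product measure $\mu$ whose marginals are symmetric about their means.
\end{enumerate}
\end{thm}

Let us place Theorem \ref{thm.main} among earlier works. The relation \eqref{eq.main2} is the $3$-convex order of \cite{DLS}. For $n=1$ the theorem is classical: a nondecreasing convex transformation increases skewness, as shown by van Zwet \cite{vZ} for odd moments and by Oja \cite{Oja} through crossings of distribution functions. This gives the result for additive functions, by convolution, but it does not deal with interactions between the coordinates.

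In higher dimension, Bentkus \cite{Ben} and Pinelis \cite{Pin} compare truncated moments of martingales with those of independent sums or of Gaussian variables. They require almost sure bounds on the increments or on their conditional variances. No such bound is assumed here, and \eqref{eq.ell} involves only the \emph{averaged} conditional variances. On the discrete cube, Harris's inequality underlies Janson's inequality \cite{Jan} and the Chernoff bounds for submodular functions of Chekuri, Vondr\'ak and Zenklusen \cite{CVZ}, who also proceed one coordinate at a time. These are exponential bounds in terms of upper estimates of the variance. We know of no earlier exact comparison of a general $f\in\F_+$ with a linear form of the same variance in the same, arbitrary, variables.\\

The note is organized as follows. In Section \ref{sec.tools} we build a nonlinear semigroup which makes a function of one variable affine while preserving all the relevant monotonicity properties. Theorem \ref{thm.main} and Corollary \ref{cor.lower} are proved in Section \ref{sec.lower}. Section \ref{sec.ext} examines which extensions are possible and contains the proof of Theorem \ref{thm.converse}. Section \ref{sec.upper} deals with the upper tail. Throughout, inequalities between vectors, and monotonicity, are meant coordinatewise.

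\section{Tools}\label{sec.tools}

\subsection{Harris's inequality and $3$-convex functions}

We need Harris's inequality (cf. \cite{BLM}, Chapter 2) only on finite sets.

\begin{prop}[Harris]
Two nondecreasing functions on a product of finite totally ordered sets have a nonnegative covariance under any product probability measure.
\end{prop}

The next fact is standard (cf. \cite{DLS}).

\begin{lem}\label{lem.order}
Let $U,V\in L^2$ have the same mean and variance, and assume that $\E[(c-U)_+^2]\leq\E[(c-V)_+^2]$ for all $c\in\R$. Then $\E[\phi(U)]\geq\E[\phi(V)]$ for every $3$-convex $\phi$ such that both sides are defined.
\end{lem}

\begin{proof}
Since $(y-c)^2=(y-c)_+^2+(c-y)_+^2$, we also have $\E[(U-c)_+^2]\geq\E[(V-c)_+^2]$. Let $m$ be the Stieltjes measure of the right derivative of $\phi'$. Up to a polynomial of degree at most two, $\phi(y)$ equals
\[
\frac12\int_{(0,\infty)}(y-c)_+^2\,dm(c)-\frac12\int_{(-\infty,0]}(c-y)_+^2\,dm(c).
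\]
The two integrals are nonnegative and, for each $y$, one of them vanishes. It remains to apply Tonelli's theorem to each.
\end{proof}

\subsection{Discrete integration by parts}

In the rest of this section, $\xi$ is a random variable with mean $0$ and variance $1$, taking the values $s_0<\dots<s_N$ with probabilities $\pi_0,\dots,\pi_N>0$. A function of $\xi$ is identified with a vector $h=(h_0,\dots,h_N)$, whose mean is denoted by $\pi(h)$. Set
\[
w_j=\sum_{k\geq j}\pi_ks_k\quad(0\leq j\leq N+1),\qquad\delta_j=s_j-s_{j-1},\quad q_j=w_j\delta_j\quad(1\leq j\leq N).
\]
Then $w_0=w_{N+1}=0$, and $w_j=\Cov(\xi,1_{\{\xi\geq s_j\}})>0$ for $1\leq j\leq N$. For $h$ as above and $r=(r_1,\dots,r_N)$, define
\begin{gather*}
(Dh)_j=\frac{h_j-h_{j-1}}{\delta_j},\qquad(Th)_j=\frac1{w_j}\sum_{k\geq j}\pi_k\big(h_k-\pi(h)\big)\qquad(1\leq j\leq N),\\
(Ar)_j=\frac{w_jr_j-w_{j+1}r_{j+1}}{\pi_j}\qquad(0\leq j\leq N).
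\end{gather*}
Here and below, a term carrying the factor $w_0$ or $w_{N+1}$ is zero. Directly from the definitions,
\begin{equation}\label{eq.basic}
A1=s,\qquad Ds=Ts=1,\qquad ATh=h-\pi(h),
\end{equation}
and summation by parts gives
\begin{equation}\label{eq.ipp}
\sum_{j=0}^N\pi_j\,h_j\,(Ar)_j=\sum_{j=1}^Nq_j\,(Dh)_j\,r_j.
\end{equation}
The choice $h=s$, $r=1$ shows that $q$ is a probability measure on $\{1,\dots,N\}$. The choice $r=Th$ gives a representation of the variance:
\begin{equation}\label{eq.varrep}
\Var_\pi(h)=\sum_{j=1}^Nq_j\,(Dh)_j\,(Th)_j.
\end{equation}

\begin{rem}
The number $q_j$ is the mass given to $(s_{j-1},s_j)$ by the zero-bias transform of $\xi$ (cf. \cite{GR}). The product $Dh\cdot Th$ is the analogue of the function $\int_0^\infty\nabla f\cdot\nabla P_tf\,dt$ of the Gaussian setting. The idea of exploiting its monotonicity comes from \cite{Dung} and from Section 5 of \cite{Tan}.
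\end{rem}

\begin{lem}\label{lem.T}
If $Dh\geq0$, then $Th\geq0$. Hence $Dh\leq D\tilde h$ implies $Th\leq T\tilde h$. Moreover, if $(Dh)_j$ is nondecreasing in $j$, so is $(Th)_j$.
\end{lem}

\begin{proof}
The first claim holds because $w_j(Th)_j$ is the covariance of $h$ with $1_{\{\xi\geq s_j\}}$. The second follows by linearity.

For the last one, fix $1\leq j<N$ and set $g=h-\pi(h)-(Th)_j\,s$. Then $\pi(g)=0$ and $(Tg)_j=0$, so that
\begin{equation}\label{eq.twosums}
\sum_{k<j}\pi_kg_k=\sum_{k\geq j}\pi_kg_k=0.
\end{equation}
Suppose that $(Th)_{j+1}<(Th)_j$, that is, $\sum_{k>j}\pi_kg_k<0$. Then $g_j>0$, and $g_k<0$ for some $k>j$. So $Dg$ is negative at some index larger than $j$. Being nondecreasing, it is negative on $\{1,\dots,j\}$. Therefore $g_k>g_j>0$ for all $k<j$, which contradicts \eqref{eq.twosums}.
\end{proof}

\subsection{A nonlinear semigroup and its properties}

Fix $\sigma>0$. On the open set $\mathcal O=\{h\,;\,(Dh)_j>0\text{ for all }j\}$, consider the differential equation
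\begin{equation}\label{eq.flow}
\dot h=\pi(h)-h+\sigma^2A\Big(\frac1{Dh}\Big)=A\Big(\frac{\sigma^2}{Dh}-Th\Big).
\end{equation}
Let $Q_th$ be the solution at time $t$ starting from $h$.

\begin{prop}\label{prop.flow}
For $h\in\mathcal O$, the solution $Q_th$ exists in $\mathcal O$ for all $t\geq0$, has constant mean, and satisfies
\begin{equation}\label{eq.ergodic}
\lim_{t\to\infty}Q_th=\pi(h)+\sigma s.
\end{equation}
Furthermore, for $h,\tilde h\in\mathcal O$ and $t\geq0$:
\begin{enumerate}[(a)]
\item if $h\leq\tilde h$, then $Q_th\leq Q_t\tilde h$;
\item if $Dh\leq D\tilde h$, then $DQ_th\leq DQ_t\tilde h$;
\item if $(Dh)_j$ is nondecreasing in $j$, so is $(DQ_th)_j$.
\end{enumerate}
\end{prop}

\begin{proof}
The vector field is smooth on $\mathcal O$, so there is a unique maximal solution. Its mean is constant, since $\pi(Ar)=0$ by \eqref{eq.ipp}.

We first prove (a)--(c) on any compact time interval on which the solutions exist. We use the following positivity principle: if $\dot u=B(t)u$, where $B$ is a continuous matrix with nonnegative off-diagonal entries, then $u(0)\geq0$ implies $u(t)\geq0$. Indeed, for large $\lambda$ the vector $e^{\lambda t}u$ solves a linear system with nonnegative entries, whose Picard iterates are nonnegative.

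Write $p=DQ_th$, $r=1/p$, and likewise $\tilde p,\tilde r$ for $\tilde h$. With $c_j=1/(p_j\tilde p_j)>0$, we have $\tilde r_j-r_j=-c_j(\tilde p_j-p_j)$. Thus $u=Q_t\tilde h-Q_th$ solves
\[
\dot u_j=\pi(u)-u_j+\frac{\sigma^2}{\pi_j}\Big[\frac{w_jc_j}{\delta_j}(u_{j-1}-u_j)+\frac{w_{j+1}c_{j+1}}{\delta_{j+1}}(u_{j+1}-u_j)\Big],
\]
and (a) follows from the positivity principle.

Next, $w_j-w_{j+1}=\pi_js_j$ gives, for $1\leq j\leq N$,
\[
(Ar)_j=s_jr_j+\frac{w_{j+1}}{\pi_j}(r_j-r_{j+1}),\qquad(Ar)_{j-1}=s_{j-1}r_j+\frac{w_{j-1}}{\pi_{j-1}}(r_{j-1}-r_j).
\]
Set $\alpha_j=w_{j+1}/(\pi_j\delta_j)$ and $\beta_j=w_{j-1}/(\pi_{j-1}\delta_j)$. These numbers are nonnegative, and $\alpha_N=\beta_1=0$. Applying $D$ to \eqref{eq.flow}, we get
\begin{equation}\label{eq.slopes}
\dot p_j=-p_j+\sigma^2\big[r_j+\alpha_j(r_j-r_{j+1})-\beta_j(r_{j-1}-r_j)\big].
\end{equation}
Therefore $v=\tilde p-p$ solves
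\[
\dot v_j=-\big(1+\sigma^2(1+\alpha_j+\beta_j)c_j\big)v_j+\sigma^2\big(\alpha_jc_{j+1}v_{j+1}+\beta_jc_{j-1}v_{j-1}\big),
\]
which proves (b). For (c), set $z_j=p_{j+1}-p_j$ and $d_j=1/(p_jp_{j+1})$, $1\leq j<N$, so that $r_j-r_{j+1}=d_jz_j$. By \eqref{eq.slopes},
\[
\dot z_j=-\big(1+\sigma^2(1+\alpha_j+\beta_{j+1})d_j\big)z_j+\sigma^2\big(\alpha_{j+1}d_{j+1}z_{j+1}+\beta_jd_{j-1}z_{j-1}\big),
\]
and the positivity principle applies once more.

Finally, since $A1=s$, linear initial data give the explicit global solutions
\[
Q_t(bs)=\sqrt{e^{-2t}b^2+(1-e^{-2t})\sigma^2}\;s,\qquad b>0.
\]
By (b), every $p_j$ lies between the slopes of the two explicit solutions with $b=\min_j(Dh)_j$ and $b=\max_j(Dh)_j$. As the mean is constant, $Q_th$ stays in a compact subset of $\mathcal O$. Hence it exists for all times. Moreover $p_j\to\sigma$ for each $j$, which is \eqref{eq.ergodic}.
\end{proof}

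\begin{lem}\label{lem.derivative}
Let $h\in\mathcal O$, $H=Q_th$ and $\phi\in C^1(\R)$. Then
\begin{equation}\label{eq.derivative}
\frac{d}{dt}\pi\big(\phi(H)\big)=\sum_{j=1}^Nq_j\,\frac{\phi'(H_j)-\phi'(H_{j-1})}{H_j-H_{j-1}}\,\big(\sigma^2-(DH)_j(TH)_j\big).
\end{equation}
In particular,
\begin{equation}\label{eq.varflow}
\Var_\pi(Q_th)=e^{-2t}\Var_\pi(h)+(1-e^{-2t})\sigma^2.
\end{equation}
\end{lem}

\begin{proof}
By \eqref{eq.flow} and \eqref{eq.ipp}, the derivative equals
\[
\sum_{j=1}^Nq_j\,\big(D(\phi'(H))\big)_j\Big(\frac{\sigma^2}{(DH)_j}-(TH)_j\Big),
\]
which is \eqref{eq.derivative}. For $\phi(y)=y^2$, the representation \eqref{eq.varrep} and the conservation of the mean give $\frac{d}{dt}\Var_\pi(H)=2(\sigma^2-\Var_\pi(H))$.
\end{proof}

\begin{rem}
Equation \eqref{eq.flow} is the gradient flow in $L^2(\pi)$ of
\[
h\mapsto\frac12\Var_\pi(h)-\sigma^2\sum_jq_j\log(Dh)_j.
\]
It is modelled on the Fokker--Planck equation of the Ornstein--Uhlenbeck process, viewed as a gradient flow as in \cite{JKO} and written for the quantile function. The weights $q_j$ are chosen so that the equilibrium is an affine image of $\xi$ instead of a Gaussian variable.
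\end{rem}

\section{Comparison of the lower tails - Proof of Theorem \ref{thm.main}}\label{sec.lower}

The main step makes a function affine in its last variable, with a slope which does not depend on the other variables. The same semigroup is run on all the fibers at once. The variance of each fiber changes, but the total variance does not.

\begin{prop}\label{prop.step}
Let $\nu$ be a product probability measure on a product $\mathcal Y$ of finite subsets of $\R$. For $y\in\mathcal Y$, let $h(y)\in\R^{N+1}$. Assume that $h(y)$ is nondecreasing in $y$, and that $(Dh(y))_j$ is nonnegative and nondecreasing in $(y,j)$. Set
\[
M(y)=\pi(h(y)),\qquad\sigma=\big(\E_\nu[\Var_\pi(h)]\big)^{1/2}.
\]
Then, for every $3$-convex $\phi$,
\[
\E_{\nu\otimes\pi}[\phi(h)]\geq\E_{\nu\otimes\pi}[\phi(M+\sigma s)].
\]
\end{prop}

\begin{proof}
Both sides are continuous in $h$, and $h+\varepsilon s$ satisfies the hypotheses for $\varepsilon>0$. We may thus assume that $h(y)\in\mathcal O$ for all $y$, and then $\sigma>0$. Use this $\sigma$ in \eqref{eq.flow}. For a fixed $t\geq0$, set $H(y)=Q_t(h(y))$ and define, on $\mathcal Y\times\{1,\dots,N\}$,
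\[
G(y,j)=\frac{\phi'(H_j(y))-\phi'(H_{j-1}(y))}{H_j(y)-H_{j-1}(y)},\qquad W(y,j)=(DH(y))_j\,(TH(y))_j.
\]

By Proposition \ref{prop.flow}(a), and because $H(y)\in\mathcal O$, the quantity $H_j(y)$ is nondecreasing in $(y,j)$. The slope of a chord of the convex function $\phi'$ is nondecreasing in both endpoints. Hence $G$ is nondecreasing.

By Proposition \ref{prop.flow}(b) and (c), $(DH(y))_j$ is positive and nondecreasing in $(y,j)$. By Lemma \ref{lem.T}, $(TH(y))_j$ is then nonnegative and nondecreasing in $(y,j)$. Hence $W$ is nondecreasing.

Lastly, \eqref{eq.varrep}, \eqref{eq.varflow} and the choice of $\sigma$ give
\[
\E_{\nu\otimes q}[W]=\E_\nu[\Var_\pi(H)]=\sigma^2.
\]
Therefore, by \eqref{eq.derivative} and Harris's inequality for the product measure $\nu\otimes q$,
\[
\frac{d}{dt}\E_{\nu\otimes\pi}[\phi(Q_th)]=\E_{\nu\otimes q}\big[G(\sigma^2-W)\big]=-\Cov_{\nu\otimes q}(G,W)\leq0.
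\]
We conclude by letting $t\to\infty$ and using \eqref{eq.ergodic}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.main}]
\emph{Finitely supported marginals.} We prove \eqref{eq.main2} by induction on $n$. The case $n=0$ is trivial, and a constant coordinate can be discarded. Otherwise, apply Proposition \ref{prop.step} with
\[
\nu=\mu_1\otimes\dots\otimes\mu_{n-1},\qquad\xi=\frac{X_n-\E[X_n]}{\sqrt{\Var(X_n)}},
\]
and with $h(y)$ the vector of the values of $f(y,\cdot)$ on the support of $\mu_n$. Its hypotheses hold since $f\in\F_+$. Here $M(y)=\E[f(y,X_n)]$ and $\sigma=\|f_n-f_{n-1}\|_2$, so that $\sigma\xi=a_n(X_n-\E[X_n])$. We obtain
\[
\E_\mu[\phi(f)]\geq\E_\nu[\tilde\phi(M)],\qquad\text{where}\quad\tilde\phi(u)=\E\big[\phi\big(u+a_n(X_n-\E[X_n])\big)\big].
\]
The function $\tilde\phi$ is $3$-convex. The function $M$ belongs to $\F_+$, as an average of functions of this class, and its coefficients in \eqref{eq.ell} are $a_1,\dots,a_{n-1}$. By induction, $\E_\nu[\tilde\phi(M)]\geq\E_\nu[\tilde\phi(\ell_M)]=\E_\mu[\phi(\ell_f)]$. This proves \eqref{eq.main2}. The choice $\phi(y)=-(c-y)_+^2$ gives \eqref{eq.main1}.

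\emph{General marginals.} The smallest median of $\mu_i$ lies in its support. After a translation, we may assume that $0\in\Omega_i$ is a median of $\mu_i$ for each $i$. We round $X_i$ towards $0$ inside $\Omega_i$, by setting
\[
X_i^k=\begin{cases}
\min\big(\Omega_i\cap[2^{-k}\lfloor2^kX_i\rfloor,\infty)\big)&\text{if }0\leq X_i\leq k,\\
\max\big(\Omega_i\cap(-\infty,2^{-k}\lceil2^kX_i\rceil]\big)&\text{if }-k\leq X_i<0,\\
0&\text{if }|X_i|>k.
\end{cases}
\]
For each $k$, these variables are independent and take finitely many values. Moreover $X_i^k$ lies between $0$ and $X_i$, and $X_i^k\to X_i$ almost surely and in $L^2$. By continuity and monotonicity,
\[
f(X^k)\to f(X)\quad\text{almost surely},\qquad f(X\wedge0)\leq f(X^k)\leq f(X\vee0).
\]

Both bounds are in $L^2$. Indeed, let $X'$ be obtained from $X$ by replacing each negative coordinate $X_i$ with an independent sample of $\mu_i$ conditioned on $[0,\infty)$. The law of $X'$ has density at most $2^n$ with respect to $\mu$, and $f(0)\leq f(X\vee0)\leq f(X')$. The lower bound is handled in the same way. Consequently $f(X^k)\to f(X)$ in $L^2$.

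By independence, $\E[f(X^k)\,|\,X_1^k,\dots,X_i^k]=\E[f(X^k)\,|\,X_1,\dots,X_i]$, and this converges to $f_i$ in $L^2$. So the coefficients \eqref{eq.ell} computed for $X^k$ converge to the $a_i$, and the corresponding affine functions of $X^k$ converge to $\ell_f(X)$ in $L^2$. Inequality \eqref{eq.main1} passes to the limit, and Lemma \ref{lem.order} yields \eqref{eq.main2}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor.lower}]
Write $\eta_i=a_i(X_i-\E[X_i])$, so that $\sum_i\E[\eta_i^2]=\Var_\mu(f)$.

(i) The function $y\mapsto-e^{-\theta y}$ is $3$-convex. Since $a_i\geq0$,
\[
\E_\mu\big[e^{-\theta(f-\E_\mu f)}\big]\leq\prod_{i=1}^n\E[e^{-\theta\eta_i}]\leq e^{K\theta^2\Var_\mu(f)/2}.
\]
The tail bound follows from Markov's inequality with $\theta=t/(K\Var_\mu(f))$.

(ii) The first inequality holds because $y\mapsto-(c-y)_+^p$ is $3$-convex. For the second one, write $\sum_i\eta_i=U-V$, where $U$ and $V$ are the centered versions of $\sum_i(\eta_i)_+$ and $\sum_i(\eta_i)_-$. Then $(U-V)_-\leq U_-+|V|$. From $e^{-u}\leq1-u+u^2/2$ for $u\geq0$, we get $\E[e^{-\theta U}]\leq e^{\theta^2\Var_\mu(f)/2}$ for $\theta\geq0$, whence $\|U_-\|_p\leq C_p\sqrt{\Var_\mu(f)}$. Rosenthal's inequality \cite{Ros} for independent centered variables gives
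\[
\E[|V|^p]\leq C_p\Big(\sum_i\E[(\eta_i)_-^p]+\Var_\mu(f)^{p/2}\Big)\leq C_p(B^p+1)\Var_\mu(f)^{p/2}.
\]

(iii) We use the passage from moments to tails of Pinelis \cite{Pin}. By Pr\'ekopa's theorem \cite{Pre}, $\Lambda(t)=\mu(\ell_f\leq t)$ is log-concave, and it is continuous since $\ell_f$ is not constant. If $0<\Lambda(t)<1$, there is $\lambda>0$ such that $\Lambda(u)\leq\Lambda(t)e^{\lambda(u-t)}$ for all $u$. With $c=t+2/\lambda$, Markov's inequality and \eqref{eq.main1} give
\[
\mu(f\leq t)\leq\frac{\lambda^2}{4}\E_\mu\big[(c-\ell_f)_+^2\big]=\frac{\lambda^2}{2}\int_{-\infty}^c(c-u)\Lambda(u)\,du\leq\frac{e^2}{2}\Lambda(t).
\]
The case $\Lambda(t)=1$ is trivial. If $\Lambda(t)=0$, apply this bound at points $t'>t$ where $\Lambda(t')$ is positive and arbitrarily small.

For the last assertion, let $n=1$, let $-X_1$ be a standard exponential variable, and take $f(x)=(x+\varepsilon)_+$ and $t=\E_\mu[f]$. Then $\mu(f\leq t)\geq e^{-\varepsilon}$, whereas $\mu(\ell_f\leq t)=e^{-1}$.
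\end{proof}

\section{Potential extensions and their limits}\label{sec.ext}

We first show that the class $\F_+$ cannot be enlarged among continuous nondecreasing functions.

\begin{proof}[Proof of Theorem \ref{thm.converse}]
Theorem \ref{thm.main} shows that (a) implies (b). Assume (b). The choices $\phi(y)=\pm y$ show that $\ell$ and $f$ have the same mean. If the marginals are symmetric, the law of $\ell$ is symmetric too, and $\phi(y)=(y-\E_\mu f)^3$ gives (c).

Assume (c). First freeze all the coordinates but one, which is taken uniform on three equally spaced points. Let $y_0\leq y_1\leq y_2$ be the corresponding values of $f-\E_\mu[f]$. They sum to zero, so the third moment equals $y_0y_1y_2$. If $y_1>0$, then $y_0<0<y_2$ and this product is negative. Hence $y_1\leq0$. So $f$ is midpoint convex in each variable and, being continuous, convex in each variable.

Now freeze all the coordinates but two, each taken uniform on two points. With independent symmetric signs $\varepsilon,\varepsilon'$ increasing with these coordinates,
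\[
f-\E_\mu[f]=\alpha\varepsilon+\beta\varepsilon'+\gamma\varepsilon\varepsilon',
\]
where $4\gamma$ is the mixed second difference of $f$. Monotonicity gives $\alpha,\beta\geq|\gamma|$. The third moment equals $6\alpha\beta\gamma$, which would be negative if $\gamma<0$. Thus all mixed second differences are nonnegative, and $f\in\F_+$.
\end{proof}

\begin{rem}
\begin{enumerate}
\item Convexity cannot replace directional convexity: the maximum of two independent symmetric signs has a negative third central moment.
\item Monotonicity cannot be dropped: for $f(x)=x_1x_2$ we have $\E_{\gamma_2}[e^{-f}]=\infty$, while $\E_{\gamma_2}[e^{-\ell}]<\infty$ for every affine $\ell$.
\item No other smooth test function is admissible. Let $\phi\in C^3$, let $\mu$ be uniform on $\{-1,0,1\}$ and let $f(x)=y+\varepsilon(x_+-\frac13)$ with $\varepsilon>0$. Taylor's formula gives
\[
\E_\mu[\phi(f)]-\E_\mu[\phi(\ell_f)]=\frac{\varepsilon^3}{81}\phi'''(y)+o(\varepsilon^3).
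\]
So the validity of \eqref{eq.main2} for all $f$ and $\mu$ forces $\phi'''\geq0$.
\end{enumerate}
\end{rem}

One may also hope that, in the Gaussian case, Theorem \ref{thm.main} comes from an Ehrhard-type inequality for $\F_+$. By Pr\'ekopa's theorem, a convex function of a Gaussian vector has a log-concave distribution function. Even this weaker property fails in $\F_+$.

\begin{prop}
The function $f(x,y)=e^{x+y}(3+\cos x-\cos y)$ belongs to $\F_+$, and $F(t)=\gamma_2(f\leq t)$ is not log-concave. In particular, the law of $f$ is not that of a convex function of a Gaussian vector.
\end{prop}

\begin{proof}
Divided by $e^{x+y}$, the first derivatives of $f$ are at least $2-\sqrt2$, and the second derivatives $\partial^2_{xx}f$, $\partial^2_{yy}f$, $\partial^2_{xy}f$ are
\[
3-2\sin x-\cos y,\qquad3+\cos x+2\sin y,\qquad3+\cos x-\sin x-\cos y+\sin y.
\]
All are nonnegative, so $f\in\F_+$. Since $\cos x-\cos y=-2\sin\frac{x+y}2\sin\frac{x-y}2$, the minimum of $f$ on the line $x+y=v$ is
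\[
k(v)=e^v\big(3-2|\sin(v/2)|\big).
\]
The one-sided derivatives of $k$ are at least $(3-\sqrt5)e^v$, so $k$ is an increasing bijection from $\R$ onto $(0,\infty)$. The essential supremum of $x+y$ on $\{f\leq t\}$ is therefore $k^{-1}(t)$.

For $m\in2\pi\mathbb N$ we have $f(x+m,y+m)=e^{2m}f(x,y)$. A translation of the Gaussian measure gives, for $t>0$,
\[
\frac{m^2+\log F(e^{-2m}t)}{m}=\frac1m\log\int_{\{f\leq t\}}e^{m(x+y)}d\gamma_2\longrightarrow k^{-1}(t)\quad\text{as } m\to\infty.
\]
If $\log F$ were concave, $k^{-1}$ would be concave and $k$ convex. But $k'(0-)=4$ and $k'(0+)=2$.
\end{proof}

We leave one extension open. The function $\ell_f$ depends on the order in which the coordinates are revealed, and Theorem \ref{thm.main} holds for each of the $n!$ orders. Averaging $a_i^2\Var(X_i)$ over all orders gives the Shapley effects of $f$ (cf. \cite{Owe}). We do not know whether the comparison holds for the affine function with these averaged variances. For a symmetric $f$ and identical marginals, this would be a comparison with the sample mean.

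\section{On the upper tail}\label{sec.upper}

For $f\in\F_+$, Theorem \ref{thm.main} also shows that the upper tail is at least as heavy as that of $\ell_f$, in the following sense. The functions $(y-c)_+^p$, $p\geq2$, and $e^{\theta y}$, $\theta\geq0$, are $3$-convex, so
\[
\E_\mu\big[(f-c)_+^p\big]\geq\E_\mu\big[(\ell_f-c)_+^p\big],\qquad\E_\mu[e^{\theta f}]\geq\E_\mu[e^{\theta\ell_f}].
\]

Upper bounds hold for the class $\F_-$ of continuous functions whose slopes \eqref{eq.slope} are nonnegative and nonincreasing in all their arguments. On $\{0,1\}^n$ these are the nondecreasing submodular functions. For smooth $f\in\F_-$, under growth assumptions, Nguyen Tien Dung \cite{Dung} proved that
\[
\gamma_n\big(f-\E_{\gamma_n}[f]\geq t\big)\leq e^{-\frac{t^2}{2\Var_{\gamma_n}(f)}},\quad t\geq0.
\]
This extends to other product measures as follows.

\begin{thm}
Let $\mu$ be a product measure with finite second moments and let $f\in\F_-\cap L^2(\mu)$. Then $\E_\mu[\phi(f)]\leq\E_\mu[\phi(\ell_f)]$ for every $3$-convex $\phi$ such that both sides are defined. If the marginals have log-concave densities, then
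\[
\mu(f\geq t)\leq\frac{e^2}{2}\,\mu(\ell_f\geq t)\quad\text{for every } t\in\R.
\]
\end{thm}

\begin{proof}
The function $g(x)=-f(-x)$ belongs to $\F_+$ on $-\Omega$. Under the law of $-X$, it satisfies $g(-X)=-f(X)$ and $\ell_g(-X)=-\ell_f(X)$. Apply Theorem \ref{thm.main} to $g$ and to the $3$-convex function $y\mapsto-\phi(-y)$, and then Corollary \ref{cor.lower}(iii). The case of zero variance is trivial.
\end{proof}

\begin{rem}
The loss in these comparisons is measured by a single number. Let $f\in\F_+\cup\F_-$, and assume that $f$ and the coordinates are in $L^3(\mu)$. If $\phi\in C^3$ and $|\phi'''|\leq1$, both functions $y^3/6\pm\phi(y)$ are $3$-convex. Hence
\[
\big|\E_\mu[\phi(f)]-\E_\mu[\phi(\ell_f)]\big|\leq\frac16\Big|\E_\mu\big[(f-\E_\mu f)^3\big]-\sum_{i=1}^na_i^3\,\E\big[(X_i-\E X_i)^3\big]\Big|,
\]
with equality for $\phi(y)=y^3/6$. In particular, $f$ and $\ell_f$ have the same law as soon as their third moments agree.
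\end{rem}

\end{document}
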